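\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\E}{\mathbb{E}_\rho}
\renewcommand{\P}{\mathbb{P}_\rho}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\scr}{\sigma_{\mathrm{crit}}}
\newcommand{\pmin}{\phi_{\min}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Optimal Sharing and Disposal of Income\\ with Reference to Past Spending Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perishable random income is shared among agents who have exponential utility of their nonnegative consumption minus a fraction $\lambda$ of its running maximum. The degree $\lambda$ is bounded away from one and has distribution function $M$ across agents. We ask whether a planner, with welfare weights bounded away from zero and infinity, throws part of the income away. For any unbounded income whose expected discounted time within $x$ of its record is $O(x^\alpha)$, we prove that he does if $M(x)=O(x^{1/\alpha})$. This covers geometric Brownian motion with any bounded density of $\lambda$. We then solve the problem for a L\'evy income that has a capped drawdown, starts high enough and spends no time at its record. The drawdown is shared in tranches, and income is discarded above a critical volatility but not below it. Under a regularity condition on $M$, which cannot be dropped, an integral test decides whether the critical volatility is zero. In the Brownian case the test is $\int_0^1 dx/\sqrt{xM(x)}=\infty$.
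\end{abstract}

\section{Introduction}

Optimal risk sharing is particularly simple under exponential utility. As shown in Wilson \cite{Wilson}, each agent bears a fixed share of the aggregate risk, proportional to his risk tolerance. All income is consumed, because more consumption is always better.

The last property fails for the preference of Deng et al.\ \cite{DLPY}. There the utility is $U(c_t-\lambda H_t)$, where $U$ is exponential and $H_t$ is the past maximum of the consumption rate. A short feast brings little pleasure and raises the reference forever, so an agent with $\lambda>0$ may refuse it even as a gift. This difficulty does not arise for an investor, who can save what he does not want to spend. The existing studies concern such an investor: see Guasoni et al.\ \cite{GHR} for a multiplicative reference, Li et al.\ \cite{LYZ} for loss aversion and Liang et al.\ \cite{LLY} for a drawdown constraint. Recently, Kim and Wong \cite{KW} showed that the rule for raising the peak in \cite{DLPY,GHR} is myopic, and replaced it by a forward-looking one in a model with a consumption floor. We take only the preference from \cite{DLPY} and use none of its formulas.

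A society with a perishable income cannot save. During a boom, somebody has to accept a higher peak, or else goods are thrown away. Agents with a small $\lambda$ are the natural candidates, but they must then bear the first losses when the boom ends. \emph{How many such agents are needed for the whole income to be consumed?} To our knowledge, this question has not been considered. It also bears on the suggestion in \cite{DLPY} that the preference may help to explain the equity premium, because a discarded good has price zero. The exponential utility of \cite{DLPY} suits the question, as it lets consumption fall below the reference when the income does.

One might guess that it suffices to have agents with arbitrarily small $\lambda$. This is false, and the answer depends on how fast the share $M(x)$ of agents with $\lambda\le x$ vanishes at zero. Our first result needs no Markov structure and allows the constraint $c\ge0$ to bind. Suppose that the income is unbounded and spends an expected discounted time $O(x^\alpha)$ within $x$ of its record. If $M(x)=O(x^{1/\alpha})$, the optimal allocation discards income.

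Our second result is sharper. It concerns a L\'evy income that has a capped drawdown, starts high enough and spends no time at its record. Although the problem has one peak per agent as a state variable, we reduce it to one static equation and find a critical volatility $\scr$ above which income is discarded. We prove that (i) $\scr=\infty$ exactly when $\ln(1/\lambda)$ has infinite mean; (ii) under a regularity condition on $M$, $\scr=0$ exactly when an explicit integral diverges; (iii) in borderline cases, such as Brownian income with uniform $\lambda$ and common risk aversion, the waste is positive at every volatility $\sigma$, but its logarithm is of order $-1/\sqrt\sigma$ as $\sigma\to0$. It follows that the exponent $1/\alpha$ of the first result is optimal for every $\alpha\in(0,1]$.

Section \ref{sec:model} formulates the problem. Section \ref{sec:main} states the main results and compares them with earlier work. Section \ref{sec:ex} gives examples and comparative statics, and Section \ref{sec:proofs} contains the proofs.

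\section{Model and Problem Formulation}\label{sec:model}

We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ under the usual conditions. For a discount rate $\rho>0$, let $\P$ be the probability measure $\mathbb P(d\omega)\,\rho e^{-\rho t}dt$. A process $V$ is then a random variable, with $\E[V]=\mathbb E[\int_0^\infty\rho e^{-\rho t}V_t\,dt]$. The aggregate income $Z\ge0$ is adapted and c\`adl\`ag. Its record and drawdown are
\[
S_t:=\sup_{s\le t}Z_s,\qquad D_t:=S_t-Z_t .
\]

The agents form a probability space $(I,\mathcal I,\nu)$, finite or not, and we write $\av{f}:=\int_I f_i\,\nu(di)$. Agent $i$ has utility $U_i(x)=-e^{-\beta_ix}/\beta_i$, reference degree $\lambda_i$, initial peak $h_i\ge0$ and welfare weight $\gamma_i$. Throughout, these are measurable in $i$ and
\[
0\le\lambda_i\le\bar\lambda<1,\qquad h_i,\ \ln\beta_i\ \text{and}\ \ln\gamma_i\ \text{are bounded}.
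\]

A \emph{plan} for agent $i$ is a progressively measurable process $c^i\ge0$. Its peak and utility are
\[
H^i_t:=h_i\vee\esssup_{s\le t}c^i_s,\qquad J_i(c^i):=\E\big[U_i(c^i-\lambda_iH^i)\big],
\]
with $0\cdot\infty=0$. As in Tanana \cite{Tanana}, the essential supremum in time makes null sets irrelevant. The process $H^i$ is adapted and left-continuous, and $c^i_t\le H^i_t$ for almost every $t$. For a c\`adl\`ag plan, it agrees with the running maximum of \cite{DLPY} at all but countably many dates.

An \emph{allocation} is a family $c=(c^i)$ of plans, jointly measurable for $\mathcal I$ and the progressive $\sigma$-field, with $\av{c}\le Z$ $\P$-a.s. The planner maximizes
\begin{equation}\label{planner}
J(c):=\int_I\gamma_iJ_i(c^i)\,\nu(di).
\end{equation}

\begin{prop}\label{prop:exist}
Problem \eqref{planner} has an optimal allocation $c^*$, unique up to null sets.
\end{prop}

We say that \emph{income is discarded} if $\P(\av{c^*}<Z)>0$. We shall use the notation
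\[
\ell_i:=\frac{\lambda_i}{1-\lambda_i},\qquad \kappa_i:=\frac{1}{\beta_i(1-\lambda_i)},\qquad M(x):=\nu(\lambda_i\le x),\qquad T(x):=\int_{\{\ell_i\le x\}}\frac{\nu(di)}{\beta_i},
\]
as well as $\bar\ell:=\bar\lambda/(1-\bar\lambda)$ and $\bar T:=\av{1/\beta}$. Thus $T(x)$ is the risk tolerance of the agents with $\ell_i\le x$.

\section{Main Results}\label{sec:main}

\subsection{General income}

\begin{thm}\label{thm:general}
Suppose that $\P(Z>n)>0$ for all $n$, and that for some $\alpha>0$ and $C_0>0$,
\begin{equation}\label{powers}
\P(D\le x)\le C_0x^{\alpha}\quad\text{and}\quad M(x)\le C_0x^{1/\alpha},\qquad x>0.
\end{equation}
Then income is discarded.
\end{thm}

If $Z$ is a geometric Brownian motion, then $\ln(S/Z)$ is exponentially distributed under $\P$ and $D\ge Z_0(1-Z/S)$, so we can take $\alpha=1$. Income is then discarded whenever $\lambda$ has a bounded density, however small the volatility is.

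\subsection{The optimal allocation for a L\'evy income}\label{sec:levy}

Let $X$ be an $\mathbb F$-L\'evy process with $X_0=0$ and running supremum $\bar X$. For positive constants $\sigma$, $K$ and $Z_0\ge\sigma K$, we consider
\begin{equation}\label{income}
Z_t=Z_0+\sigma\max\{X_t,\ \bar X_t-K\}.
\end{equation}
We call $\sigma$ the volatility. The cap $K$ is arbitrary and keeps the income nonnegative. We have $S=Z_0+\sigma\bar X$ and $D=\sigma\Delta$, where $\Delta:=(\bar X-X)\wedge K$. Let $F(x):=\P(\Delta\le x)$. In the rest of Section \ref{sec:main} and in Section \ref{sec:ex}, we assume \eqref{income} and
\begin{equation}\label{F0}
F(0)=0 ,
\end{equation}
that is, the income spends no time at its record. By the Wiener--Hopf factorization (Bertoin \cite[Chapter VI]{Bertoin}), $\bar X$ and $\bar X-X$ are independent under $\P$, and the latter has the law of the running supremum of $-X$. In particular, $F(x)>0$ for $x>0$.

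Let us first guess the solution. Exponential utility suggests a price $e^{-\Lambda}\Phi$, where $\Lambda$ is affine in $S$ and $\Phi=\phi(\Delta)$ has mean one. Write the weighted marginal utility of agent $i$ at his peak as $e^{-\Lambda}k_i$. In units of $e^{-\Lambda}$, a marginally higher peak earns $(k_i-\Phi)^+$ and costs $\lambda_i(\Phi\vee k_i)$. These balance on average when $\E[(k_i-\Phi)^+]=\ell_i$. For any $\Phi\ge0$ with mean one, we therefore define
\begin{equation}\label{Pk}
P(y):=\E[(y-\Phi)^+],\qquad k_i:=\max\{y\ge0:P(y)\le\ell_i\},\qquad \pmin:=\essinf\Phi .
\end{equation}
As $y-1\le P(y)\le y$, we have
\begin{equation}\label{kbounds}
P(k_i)=\ell_i,\qquad \E[\Phi\vee k_i]=1+\ell_i,\qquad \ell_i\vee\pmin\le k_i\le1+\ell_i .
\end{equation}
The resource constraint then leads to the following equation.

\begin{prop}\label{prop:static}
There exist $w\ge0$ and a nondecreasing $\phi:[0,K]\to[0,\infty)$ such that $\Phi=\phi(\Delta)$ has mean one, $\ln k_i$ is $\nu$-integrable, and for all $x\in[0,K]$,
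\begin{equation}\label{static}
\av{\frac1\beta\ln^+\frac{\phi(x)}{k}}=(\sigma x-w)^+,\qquad \phi(x)=0\ \text{ if }\sigma x<w .
\end{equation}
The number $w=w(\sigma)$ is uniquely determined by $F$, $T$ and $\sigma$.
\end{prop}

The statements below hold for any such $\phi$.

\begin{thm}[Verification Theorem]\label{thm:ver}
There is a constant $C_1\ge1$, depending only on the agents' parameters, such that the following holds if $Z_0\ge C_1(1+\sigma K)$. Let $\Lambda_t:=\big(S_t-w-\av{\kappa\ln(\gamma/k)}\big)/\av{\kappa}$. Up to null sets, the optimal peaks and plans are
\begin{equation}\label{optimal}
H^{*i}_t=\kappa_i\Big(\Lambda_t+\ln\frac{\gamma_i}{k_i}\Big),\qquad c^{*i}_t=H^{*i}_t-\frac1{\beta_i}\ln^+\frac{\phi(\Delta_t)}{k_i},
\end{equation}
and $\av{c^*_t}=\min\{Z_t,\,S_t-w\}$. In particular, income is discarded if and only if $w>0$.

Moreover, the price $Y_t:=e^{-\Lambda_t}\phi(\Delta_t)$ vanishes whenever $\av{c^*_t}<Z_t$. For almost every $i$, the plan $c^{*i}$ maximizes $J_i$ among all plans $c^i$ with $\E[Yc^i]\le\E[Yc^{*i}]$.
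\end{thm}

Thus increases of the record are shared in proportion to $\kappa_i$, while drawdowns are shared in tranches. The first $w$ units of a drawdown only reduce the waste. After that, agents leave their peaks in increasing order of $\lambda_i$, and those who have left share further losses in proportion to $1/\beta_i$.

\subsection{The critical volatility}

Let $G(x):=\int_0^xF(s)\,ds$ and $\psi(u):=1/F(G^{-1}(u))$, with $\psi(0)=\infty$. We define
\[
\Theta:=\int_0^1\psi\big(xM(x)\big)\,dx .
\]
We call $M$ \emph{regular} if for some $C,\varepsilon>0$,
\begin{equation}\label{reg}
M(sx)\le Cs^{\varepsilon}M(x),\qquad s,x\in(0,1].
\end{equation}
This holds if, near zero, $M$ vanishes or is comparable to a regularly varying function of positive index.

\begin{thm}\label{thm:crit}
There is $\scr\in[0,\infty]$ such that $w(\sigma)=0$ for $\sigma<\scr$ and $w(\sigma)>0$ for $\sigma>\scr$. Moreover:
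\begin{itemize}
\item[(i)] $\scr=\infty$ if and only if $\av{\ln(1/\lambda)}=\infty$.
\item[(ii)] If $\Theta<\infty$, then $\scr>0$, and $\pmin\to1$ as $\sigma\to0$.
\item[(iii)] If $\Theta=\infty$, then $\pmin=0$ for every $\sigma$. If in addition $M$ is regular, then $\scr=0$.
\end{itemize}
\end{thm}

For regular $M$, the waste is therefore positive at every volatility if and only if $\Theta=\infty$. This test does not involve the risk aversions or the weights. The next result measures the waste in a borderline case.

\begin{thm}\label{thm:small}
Suppose that $F(x)\sim\theta x$ and $T(x)\sim mx$ as $x\downarrow0$, with $\theta,m>0$. Then $w(\sigma)>0$ for all $\sigma>0$, and
\[
\lim_{\sigma\downarrow0}\sqrt\sigma\,\ln w(\sigma)=-2\sqrt{\theta m}.
\]
\end{thm}

\subsection{Comparison with some related works}

Chapman \cite{Chapman} shows that a linear habit can give a representative agent a negative marginal utility. Ljungqvist and Uhlig \cite{LU} show that discrete destructions of endowment can raise welfare under the external habit of Campbell and Cochrane, who reply in \cite{CC} that this depends on the discretization. Our problem is concave and set in continuous time, the reference is internal, and the issue is whether risk sharing removes the effect.

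Tranches with agent-specific deductibles are known in static insurance, see Malamud et al.\ \cite{MRW}. Here they apply to the drawdown, and their order comes from the cost of a higher peak. Our verification treats the peak level by level, as do Kim and Wong \cite{KW}. Its use of the Wiener--Hopf factorization in a first order condition follows Bank and Riedel \cite{BR} and Riedel \cite{Riedel}. These three papers consider one agent who faces given prices.

The integral $\Theta$ has a counterpart in elliptic equations. For a continuous nondecreasing $f$ with $f(0)=0$, V\'azquez \cite{Vazquez} identifies $\int_{0+}(xf(x))^{-1/2}dx=\infty$ as the condition for the strong maximum principle with absorption $f$. See Pucci and Serrin \cite{PS} for quasilinear versions. When $F(x)\sim\theta x$ and $w=0$, Lemma \ref{lem:ode} gives an equation resembling $\sigma yP''=\theta T(P)$, whose solution must leave zero with zero slope. We borrow the energy identity of that theory. The singular factor $y$ needs a separate argument, and it is the reason for condition \eqref{reg}.

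\section{Examples and Sensitivity Analysis}\label{sec:ex}

Higher volatility, higher risk aversions and higher reference degrees can only increase the waste.

\begin{prop}\label{prop:comp}
Let $(\phi_1,w_1)$ and $(\phi_2,w_2)$ be solutions as in Proposition \ref{prop:static} for two economies with the same $F$. If $T_1/\sigma_1\ge T_2/\sigma_2$, then $w_1/\sigma_1\le w_2/\sigma_2$.
\end{prop}

\begin{exa}[Finitely many agents]
Let every agent have positive mass. Then $\scr=0$ if all $\lambda_i>0$, while a single agent with $\lambda_i=0$ makes $\scr=\infty$.
\end{exa}

\begin{exa}[Brownian income]
For $X_t=\mu t+W_t$, with $W$ a standard Brownian motion, we have $F(x)=1-e^{-\theta x}$ on $[0,K)$, where $\theta=\mu+\sqrt{\mu^2+2\rho}$. Hence
\[
\Theta=\infty\iff\int_0^1\frac{dx}{\sqrt{xM(x)}}=\infty .
\]
If $M(x)\asymp x\ln^b(1/x)$ near zero, then $\scr=0$ exactly when $b\le2$. If $\lambda$ is uniform on $[0,\bar\lambda]$ and $\beta_i\equiv\beta$, Theorem \ref{thm:small} applies with $m=1/(\beta\bar\lambda)$. The waste is then positive, but smaller than any power of $\sigma$ as $\sigma\to0$.
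\end{exa}

\begin{exa}[Sharpness of Theorem \ref{thm:general}]
Let $X$ be symmetric stable of index $2\alpha\in(0,2]$. Then $\mathbb P(\bar X_1\le x)\asymp x^\alpha$ near zero (\cite[Chapter VIII]{Bertoin}). By scaling, $F(x)\asymp x^\alpha$, so $\psi(u)\asymp u^{-\alpha/(1+\alpha)}$. If $M(x)\asymp x^a$ with $a>0$, we obtain $\scr=0$ for $a\ge1/\alpha$ and $0<\scr<\infty$ for $a<1/\alpha$. The exponent $1/\alpha$ in \eqref{powers} therefore cannot be lowered.
\end{exa}

\begin{exa}[Regularity cannot be dropped]
Let $X$ be Brownian, $x_1=1/4$ and $x_{n+1}=e^{-1/x_n}$. Set $M=x_n$ on $[x_{n+1},x_n)$ and $M=1$ on $[x_1,1]$. As $x_{n+1}\le x_n/4$, each interval $[x_{n+1},x_n)$ contributes at least $1$ to $\int dx/\sqrt{xM(x)}$. Each atom $x_{n+1}$ contributes at least $3/4$ to $\av{\ln(1/\lambda)}$. Thus $\Theta=\infty$, and yet $\scr=\infty$.
\end{exa}

\begin{rem}[The price of risk]
For $\sigma x>w$, equation \eqref{static} shows that $\ln\phi$ is concave. Its right derivative is $\sigma$ divided by the risk tolerance of the agents with $k_i\le\phi(x)$. Without references, the slope would be $\sigma/\bar T$. References thus make the log price at least as sensitive to drawdowns, in line with the suggestion in \cite{DLPY}. However, the effect weakens as the drawdown deepens, and it disappears once all agents have left their peaks.
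\end{rem}

\section{Proofs of Main Results}\label{sec:proofs}

We set $L_i(z):=\kappa_i(z+\ln\gamma_i)$, so that
\begin{equation}\label{Lz}
\gamma_iU_i'\big((1-\lambda_i)L_i(z)\big)=e^{-z},
\end{equation}
and fix $z_0\ge0$ with $L_i(z_0)\ge h_i$ for all $i$. We shall use twice Lemma A1.1 of Delbaen and Schachermayer \cite{DS}: for nonnegative random variables $V_n$, there are convex combinations $\tilde V_n$ of $V_n,V_{n+1},\dots$ that converge a.s.\ in $[0,\infty]$.

\subsection{Proofs of Proposition \ref{prop:exist} and Theorem \ref{thm:general}}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We have $J\le0$ and $J(0)>-\infty$. As the peak is convex in the plan, $J$ is concave. We can therefore choose a maximizing sequence $c_n$ that converges $\nu\otimes\P$-a.s.\ to some $c$. Fatou's lemma gives $\av c\le Z$. The peaks satisfy $H\le\liminf H_n$, so Fatou's lemma also gives $J(c)\ge\limsup J(c_n)$.

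If $c$ and $\tilde c$ are optimal, strict concavity of $U_i$ gives $c-\tilde c=\lambda(H-\tilde H)$ a.s. This settles the case $\lambda_i=0$. If $\lambda_i>0$, the peaks are finite and $\|c^i-\tilde c^i\|_{L^\infty[0,t]}\le\lambda_i\|c^i-\tilde c^i\|_{L^\infty[0,t]}$ for all $t$. Hence $c=\tilde c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Suppose that the optimal allocation $c$ satisfies $\av c=Z$. By \eqref{powers}, $D>0$ and $\lambda_i>0$ a.s., so the peaks $H^i$ are finite a.s. For almost every $s<t$ we have $Z_s\le\av{H_s}\le\av{H_t}$. As $Z$ is c\`adl\`ag, it follows that
\begin{equation}\label{HS}
\av H\ge S\qquad\P\text{-a.s.}
\end{equation}
Let $q^i:=L_i^{-1}(H^i)$ and $\bar q:=\esssup_i q^i$. For $z\ge z_0$ and $\delta\in(0,1]$, define the processes
\[
R(z):=\av{\kappa(q-z)^+},\qquad B_\delta(z):=\av{\kappa\big((q-z)^+\wedge\delta\big)} .
\]
We shall show that $\bar q\le z_0$. This gives $Z\le\av{L(z_0)}$, which contradicts the unboundedness of $Z$. Below, $C$ denotes constants depending only on $\alpha$, $C_0$ and the agents' parameters.

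\medskip
\noindent\textit{Step 1: there is a process $\xi$ with values in $(0,1]$ such that $\gamma_iU_i'(c^i-\lambda_iH^i)\ge\xi$ a.s.}

For an integer $n\ge z_0$, let $\hat c^i:=\lambda_iH^i+(1-\lambda_i)L_i(n)\ge0$. At this rate the weighted marginal utility is $e^{-n}$. Put $r_n:=(H\wedge\hat c-c)^+\wedge1$ and $s_n:=(c-\hat c)^+$. On the set where both $\av{r_n}$ and $\av{s_n}$ are positive, replace $c$ by
\[
c+\big(\av{r_n}\wedge\av{s_n}\big)\Big(\frac{r_n}{\av{r_n}}-\frac{s_n}{\av{s_n}}\Big).
\]
This is an allocation and raises no peak. It moves consumption from weighted marginal utilities below $e^{-n}$ to ones above $e^{-n}$. By optimality, the set is null. As $n\to\infty$, $\av{r_n}$ increases to $\av{(H-c)\wedge1}$, which is positive because $\av{H-c}\ge D>0$. We take $\xi:=e^{-n}$ for the first $n$ with $\av{r_n}>0$, for which $\av{s_n}=0$.

\medskip
\noindent\textit{Step 2: capping the peaks.}

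Let $p:=1+\alpha$ and $\|V\|:=\E[\xi|V|^p]^{1/p}$. Let $Q\ge z_0$ be a finite, nondecreasing, progressively measurable process, and put $\tilde H^i:=H^i\wedge L_i(Q)$. We claim that
\begin{equation}\label{master}
\|B_\delta(Q)\|^p\le C\delta^\alpha\,\E\Big[e^{-Q}\Big(\big(Z-\langle\tilde H\rangle\big)^+\wedge1\Big)\Big].
\end{equation}
Define $\tilde c:=c\wedge\tilde H+\vartheta(\tilde H-c)^+$, where the process $\vartheta\in[0,1]$ is chosen so that $\av{\tilde c}=Z\wedge\langle\tilde H\rangle$. Since $\tilde H^i\ge h_i$ is nondecreasing, the peak of $\tilde c^i$ is at most $\tilde H^i$. Optimality of $c$ gives $\E[\mathrm{Gain}]\le\E[\mathrm{Loss}]$, where
\[
\mathrm{Gain}:=\big\langle\gamma U(c-\lambda\tilde H)-\gamma U(c-\lambda H)\big\rangle,\qquad
\mathrm{Loss}:=\big\langle\gamma U(c-\lambda\tilde H)-\gamma U(\tilde c-\lambda\tilde H)\big\rangle .
\]

If $c^i>\tilde H^i$, then $\tilde c^i=\tilde H^i=L_i(Q)$. By \eqref{Lz}, such an agent contributes at most $e^{-Q}\min\{c^i-\tilde c^i,1/\beta_i\}$ to the loss. Otherwise $c^i\le\tilde c^i\le\tilde H^i\le L_i(Q)$, and the contribution is at most $e^{-Q}(c^i-\tilde c^i)\le0$. Hence
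\[
\mathrm{Loss}\le e^{-Q}\min\big\{(Z-\langle\tilde H\rangle)^+,\ \bar T\big\}.
\]

For the gain, let $f_i:=\kappa_i((q^i-Q)^+\wedge\delta)$. Then $f_i\le H^i-\tilde H^i$ and $\beta_i\lambda_if_i\le\bar\ell$, so Step 1 gives
\[
\mathrm{Gain}\ge\xi\av{(1-e^{-\beta\lambda f})/\beta}\ge e^{-\bar\ell}\,\xi\av{\lambda f}.
\]
With $\bar\kappa:=\sup_i\kappa_i$, condition \eqref{powers} yields $\av{\lambda f}\ge x\big(\av f-\bar\kappa\delta C_0x^{1/\alpha}\big)$ for all $x\ge0$. Choosing $x$ so that the bracket equals $\av f/2$, we obtain $\av{\lambda f}\ge C^{-1}\delta^{-\alpha}B_\delta(Q)^p$. This proves \eqref{master}.

\medskip
\noindent\textit{Step 3: $\bar q$ is finite.}

Taking $Q\equiv z$ in \eqref{master} gives $\|B_1(z)\|\le Ce^{-z/p}$. Hence $R(z_0)=\sum_{n\ge0}B_1(z_0+n)$ is finite $\P$-a.s. Being nondecreasing in time, it is $\mathbb P$-a.s.\ finite at all dates. So $z\mapsto R(z)$ is continuous and decreases to zero.

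For $\varepsilon>0$ and $z\ge z_0$, we may now take $Q:=\inf\{z'\ge z:R(z')\le\varepsilon\}$, which is finite and nondecreasing in time. We have $R(Q)=R(z)\wedge\varepsilon$. By \eqref{HS}, $\langle\tilde H\rangle=\av H-R(Q)\ge S-\varepsilon$. As $\E[(\varepsilon-D)^+]\le C_0\varepsilon^p$, inequality \eqref{master} becomes
\begin{equation}\label{master2}
\|R(Q)-R(Q+\delta)\|\le C\delta^{\alpha/p}e^{-z/p}\,\varepsilon .
\end{equation}
Note that $R(Q)-R(Q+1)\ge R(z)\wedge\varepsilon-R(z+1)\wedge\varepsilon\ge0$. We sum \eqref{master2} with $\delta=1$ over $z,z+1,\dots$ and get $\|(R(z)/\varepsilon)\wedge1\|\le Ce^{-z/p}$. Letting $\varepsilon\downarrow0$ gives $\|\mathbf 1_{\{\bar q>z\}}\|\le Ce^{-z/p}$. Hence $\bar q<\infty$ a.s.

\medskip
\noindent\textit{Step 4: conclusion.}

Take $z=z_0$ and fix $\delta$. On $\{z_0<\bar q<\infty\}$ we have $Q\uparrow\bar q$ as $\varepsilon\downarrow0$, so that eventually $R(Q)=\varepsilon$ and $R(Q+\delta)=0$. Dividing \eqref{master2} by $\varepsilon$ and using Fatou's lemma, we find $\|\mathbf 1_{\{\bar q>z_0\}}\|\le C\delta^{\alpha/p}$. As $\delta$ is arbitrary, $\bar q\le z_0$ a.s.
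\end{proof}

\subsection{Proofs of Proposition \ref{prop:static} and Theorem \ref{thm:ver}}

From now on we are in the setting of Section \ref{sec:levy}.

\begin{proof}[Proof of Proposition \ref{prop:static}]
Uniqueness of $w$ follows from Proposition \ref{prop:comp}, which is proved independently below. For existence we minimize an entropy, in the manner of Csisz\'ar \cite{Csiszar}. Let $f(y):=y\ln y$, and let $\mathcal D$ be the set of nonnegative measurable functions of $\Delta$ with mean one. For $\Phi\in\mathcal D$, with $k_i$ from \eqref{Pk}, put
\[
\mathcal E(\Phi):=\E\big[\av{f(\Phi\vee k)/\beta}-\Phi D\big].
\]

\noindent\textit{Step 1: existence of a minimizer.}
Among all $V\ge\Phi$ with mean $1+\ell_i$, the choice $V=\Phi\vee k_i$ minimizes $\E[f(V)]$. Indeed, there is no other choice if $\ell_i=0$. If $\ell_i>0$, then $k_i>0$ and
\[
f(V)-f(\Phi\vee k_i)\ge f'(\Phi\vee k_i)(V-\Phi\vee k_i)\ge f'(k_i)(V-\Phi\vee k_i),
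\]
where the last term has mean zero. It follows that $\mathcal E$ is convex.

Since $f(\Phi)\le f(\Phi\vee k_i)+1$ and $D\le\sigma K$, a minimizing sequence is uniformly integrable. After passing to convex combinations, it converges a.s.\ and in $L^1$ to some $\Phi\in\mathcal D$. The corresponding functions $P$ converge uniformly. So the $k_i$ converge when $\ell_i>0$, because $P$ is strictly increasing where it is positive. When $\ell_i=0$, taking the maximum with $k_i$ has no effect. By Fatou's lemma, $\Phi$ minimizes $\mathcal E$.

\medskip
\noindent\textit{Step 2: the first order condition.}
Let $\Psi(y):=\av{\ln(y\vee k)/\beta}$. Take a bounded $\Phi'\in\mathcal D$ and $\varepsilon\in[0,1]$. The variable $V_i^\varepsilon:=\Phi\vee k_i+\varepsilon(\Phi'-\Phi)$ dominates $\Phi+\varepsilon(\Phi'-\Phi)$ and has mean $1+\ell_i$. By Step 1, for $\varepsilon>0$,
\[
0\le\E\bigg[\av{\frac{f(V^\varepsilon)-f(V^0)}{\beta\varepsilon}}-(\Phi'-\Phi)D\bigg].
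\]
The quotient is integrable at $\varepsilon=1$, since $V^1$ is bounded, and it decreases as $\varepsilon\downarrow0$. Also, $\Phi|\ln(\Phi\vee k_i)|\le|f(\Phi)|+\Phi\ln(1+\bar\ell)$ is integrable. Monotone convergence gives
\[
\E[\Phi'(\Psi(\Phi)-D)]\ge\E[\Phi(\Psi(\Phi)-D)]=:C_*\in\mathbb R .
\]
Taking $\Phi'$ proportional to indicators, we find $\Psi(\Phi)\ge D+C_*$ a.s. By the definition of $C_*$, equality holds on $\{\Phi>0\}$.

\medskip
\noindent\textit{Step 3: construction of $w$ and $\phi$.}
Let $\underline k:=\essinf_ik_i\ge\pmin$. The map $\Psi:[0,\infty)\to[-\infty,\infty)$ is continuous, constant on $[0,\underline k]$, and strictly increasing to infinity on $[\underline k,\infty)$. Hence $\Psi(0)=\Psi(\pmin)\ge C_*$, and $\ln k_i$ is integrable. Put $w:=\Psi(0)-C_*$.

The variable $\Psi(\Phi)-\Psi(0)$ is at least $(D-w)^+$. It equals $D-w$ on $\{\Phi>0\}$ and $0$ on $\{\Phi=0\}$. So it equals $(D-w)^+$, and $\Phi=0$ on $\{D<w\}$.

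Let $\chi:[0,\infty)\to[\underline k,\infty)$ be the inverse of $\Psi-\Psi(0)$. Set $\phi(x):=0$ for $\sigma x<w$ and $\phi(x):=\chi(\sigma x-w)$ for $\sigma x\ge w$. If $\P(D=w)>0$, redefine $\phi(w/\sigma)$ as the value of $\Phi$ on $\{D=w\}$, which lies in $[0,\underline k]$. Then $\phi$ is nondecreasing, $\Phi=\phi(\Delta)$ a.s., and \eqref{static} holds.
\end{proof}

\begin{lem}\label{lem:WH}
Let $u:[0,K]\to\mathbb R$ be nonincreasing with $\E[u(\Delta)]=0$. For every bounded, adapted, left-continuous and nondecreasing $H\ge0$, we have $\E[e^{-\Lambda}u(\Delta)H]\le0$.
\end{lem}

\begin{proof}
Let $\tau$ be a stopping time. On $\{\tau<\infty\}$, the process $X':=X_{\tau+\cdot}-X_\tau$ is a copy of $X$ independent of $\mathcal F_\tau$, and
\[
\bar X_{\tau+t}=\bar X_\tau\vee(X_\tau+\bar X'_t),\qquad\Delta_{\tau+t}\ge\Delta'_t:=(\bar X'_t-X'_t)\wedge K .
\]
Given $\mathcal F_\tau$, the factor $e^{-\Lambda_{\tau+t}}$ is thus a bounded positive function of $\bar X'_t$, and $u(\Delta_{\tau+t})\le u(\Delta'_t)$. The Wiener--Hopf independence for $X'$ yields
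\[
\mathbb E\Big[\int_\tau^\infty\rho e^{-\rho t}e^{-\Lambda_t}u(\Delta_t)\,dt\Big]\le0 .
\]
Apply this to $\tau=\inf\{t:H_t>x\}$ and integrate over $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
Define $H^*$ and $c^*$ by \eqref{optimal}. Then $\av{H^*}=S-w$, and \eqref{static} gives $\av{c^*}=S-w-(D-w)^+=Z-(w-D)^+$. It also gives $Y=0$ on $\{D<w\}$.

\medskip
\noindent\textit{Step 1: nonnegativity.}
With $\Psi$ as above, \eqref{static} implies $\Psi(\Phi)-D=\Psi(0)-w$ on $\{\Phi>0\}$. We multiply by $\Phi$ and use $\Psi(y)\ge\bar T\ln y$ to get
\[
\Psi(0)-w\ge\bar T\,\E[\Phi\ln\Phi]-\sigma K\ge-\sigma K .
\]
As $\kappa_i=(1+\ell_i)/\beta_i$ and $\ell_i\ln k_i\ge\ell_i\ln\ell_i\ge-1$, we have $\av{\kappa\ln k}\ge\Psi(0)-\bar T$. Therefore
\[
\av\kappa\Lambda\ge Z_0-\sigma K-\bar T-\av{\kappa\ln\gamma}.
\]
On the other hand, \eqref{static} and $k_i\le1+\bar\ell$ give $\ln(\phi\vee k_i)\le\ln(1+\bar\ell)+\sigma K/\bar T$. For a suitable $C_1$, we thus have $\Lambda-\ln(\Phi\vee k_i)\ge z_0$. It follows that $H^{*i}=L_i(\Lambda-\ln k_i)\ge h_i$ and
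\begin{equation}\label{surplus}
c^{*i}-\lambda_iH^{*i}=(1-\lambda_i)L_i\big(\Lambda-\ln(\Phi\vee k_i)\big)\ge0 .
\end{equation}
So $c^*$ is an allocation.

\medskip
\noindent\textit{Step 2: $H^*$ is the peak of $c^*$.}
For almost every $i$, we have $k_i\ge\underline k$ and $k_i>0$. Then
\[
H^{*i}-c^{*i}=\beta_i^{-1}\ln^+\big(\chi((D-w)^+)/k_i\big)
\]
is a continuous nonnegative function of $D$ that vanishes at zero. For $t>0$, choose $s_n<t$ with $Z_{s_n}\to S_{t-}$. Then $D_{s_n}\to0$ and $c^{*i}_{s_n}\to H^{*i}_{t-}$. As $c^{*i}$ is c\`adl\`ag, its peak at $t$ is $H^{*i}_{t-}$, which equals $H^{*i}_t$ for almost every $t$. By \eqref{surplus}, $J(c^*)$ is finite.

\medskip
\noindent\textit{Step 3: optimality.}
Fix such an $i$ and omit it from the processes. Let $c$ be a bounded plan with peak $H$. By \eqref{Lz} and \eqref{surplus}, $\gamma_iU_i'(c^*-\lambda_iH^*)=e^{-\Lambda}(\Phi\vee k_i)$. On $\{\Phi<k_i\}$ we have $c^*=H^*$, so that $c-c^*\le H-H^*$ there. Concavity gives
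\begin{align*}
\gamma_iU_i(c-\lambda_iH)-\gamma_iU_i(c^*-\lambda_iH^*)&\le e^{-\Lambda}(\Phi\vee k_i)\big(c-c^*-\lambda_i(H-H^*)\big)\\
&\le Y(c-c^*)+e^{-\Lambda}u(\Delta)(H-H^*),
\end{align*}
where $u:=(k_i-\phi)^+-\lambda_i(\phi\vee k_i)$. This function is nonincreasing, and $\E[u(\Delta)]=\ell_i-\lambda_i(1+\ell_i)=0$. The term with $H$ has nonpositive mean by Lemma \ref{lem:WH}. The term with $H^*$ has mean zero, because $e^{-\Lambda}H^*$ is a bounded function of $\bar X$. Hence
\begin{equation}\label{support}
\gamma_i\big(J_i(c)-J_i(c^*)\big)\le\E[Yc]-\E[Yc^*].
\end{equation}

For an unbounded plan with $J_i(c)>-\infty$, we apply \eqref{support} to $c\wedge n$ with $n\ge h_i$, whose peak is $H\wedge n$. As $c\wedge n-\lambda_i(H\wedge n)\ge(c-\lambda_iH)\wedge0$ a.s., dominated convergence gives $J_i(c\wedge n)\to J_i(c)$. So \eqref{support} holds for all plans, which proves the last assertion of the theorem.

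Finally, $YZ$ is bounded. Integrating \eqref{support} over $i$, we obtain $J(c)-J(c^*)\le\E[Y(w-D)^+]=0$ for every allocation $c$. Since $F>0$ on $(0,\infty)$, income is discarded exactly when $w>0$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:comp} and Theorems \ref{thm:crit} and \ref{thm:small}}

Given a solution $(\phi,w)$ as in Proposition \ref{prop:static}, we define
\[
d(y):=\frac1\sigma\Big(w+\av{\frac1\beta\ln^+\frac yk}\Big),\qquad A(x):=\int_0^xT(s)\,ds .
\]
The function $d$ is continuous and nondecreasing on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, and equal to $w/\sigma$ on $[0,\pmin]$. Equation \eqref{static} gives
\begin{equation}\label{dPhi}
d(\Phi)=\Delta\vee d(0),\qquad d(\Phi)=\Delta\ \text{ on }\{\Phi>0\}.
\end{equation}
In particular, $d(1)\le K$, because $\P(\Phi\ge1)>0$. We also note that
\begin{equation}\label{atom}
w>0\quad\Longrightarrow\quad\P(\Phi=0)\ge\P(D<w)>0 .
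\end{equation}
Below, $P'(y)=\P(\Phi\le y)$ denotes the right derivative of $P$.

\begin{lem}\label{lem:ode}
(a) We have $F(d(y)-)\le P'(y)\le F(d(y))$ for $y\ge0$, and $\sigma yd'(y)=T(P(y))$ for almost every $y>\pmin$.

(b) If $w=0$, then $T>0$ on $(0,\infty)$.

(c) If $T>0$ on $(0,\infty)$, then for $y>\pmin$,
\begin{equation}\label{energy}
P'(y)=F(d(y)),\qquad\sigma G(d(y))=\sigma G(w/\sigma)+\int_{\pmin}^y\frac{(A\circ P)'(s)}{s}\,ds .
\end{equation}
In this case $A(P(y))\le\sigma G(d(y))$ for $y\le1$, and $P(1)\to0$ as $\sigma\to0$.
\end{lem}

\begin{proof}
(a) By \eqref{dPhi}, $\Phi\le y$ implies $\Delta\le d(y)$, and $\Phi>y$ implies $\Delta=d(\Phi)\ge d(y)$. Next, $\sigma yd'(y)=\av{\mathbf 1_{\{k\le y\}}/\beta}$ almost everywhere. For $y>\pmin$, the inequality $k_i\le y$ is equivalent to $\ell_i\le P(y)$.

(b) For $y>\pmin$ we have $F(d(y))\ge P'(y)>0$, so $d(y)>0=d(0)$ by \eqref{F0}. By (a) and monotonicity, $T(P(y))>0$. Now let $y\downarrow\pmin$.

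(c) Here $d$ is strictly increasing on $[\pmin,\infty)$. So $\Phi>y$ implies $\Delta>d(y)$, and $P'=F(d)$. Then $\sigma F(d)d'=P'T(P)/y$, and integration gives \eqref{energy}. For $y\le1$, we use $1/s\ge1$ in the integral. Finally, $A(P(1))\le\sigma G(K)$, and $A$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Suppose that $d_1(0)>d_2(0)$, and let $y^*:=\inf\{y:d_1(y)\le d_2(y)\}$. On $[0,y^*)$, Lemma \ref{lem:ode}(a) gives $P_1'\ge F(d_1-)\ge F(d_2)\ge P_2'$, so $P_1\ge P_2$. Where $P_2>0$, the same lemma gives $d_1'\ge d_2'$ almost everywhere. Where $P_2=0$, the function $d_2$ is constant. Thus $d_1-d_2$ is nondecreasing on $[0,y^*)$, which forces $y^*=\infty$.

The distribution functions of $\Phi_1$ and $\Phi_2$ are therefore ordered. As the means agree, so do the laws. By \eqref{dPhi},
\[
\E[(\Delta-d_1(0))^+]=\E[d_1(\Phi_1)-d_1(0)]\ge\E[d_2(\Phi_2)-d_2(0)]=\E[(\Delta-d_2(0))^+].
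\]
This is impossible, since $d_1(0)>d_2(0)$ and $\P(\Delta\ge d_1(0))\ge\P(\Phi_1>0)>0$.
\end{proof}

\begin{lem}\label{lem:psi}
(a) For each $b>0$, we have $\Theta<\infty$ if and only if $\psi(bA(\cdot))$ is integrable near zero.

(b) For $0<s\le1$ and $0<u<G(K)$, we have $\psi(su)\le2s^{-1/2}\psi(u)$.
\end{lem}

\begin{proof}
(a) Let $N(x):=xM(x)$ and $x\le1$. We have $A(x)=\av{(x-\ell)^+/\beta}$. Here $\ell_i\le x$ implies $\lambda_i\le x$, and $\lambda_i\le x/3$ implies $\ell_i\le x/2$. So $C^{-1}N(x/3)\le A(x)\le CN(x)$ for some $C$. Since $N(x)/x$ is nondecreasing, there is $s\in(0,1)$ with $N(sx)\le bA(x)\le N(x/s)$ for all $x\le1$. The claim follows, as $\psi$ is nonincreasing and finite on $(0,\infty)$.

(b) Let $F^\circ$ be the distribution function of $\bar X-X$, which equals $F$ on $[0,K)$. Then $1-F^\circ(x)=\mathbb E[e^{-\rho\tau_x}]$ with $\tau_x:=\inf\{t:X_t<-x\}$. The strong Markov property gives $1-F^\circ(x+x')\ge(1-F^\circ(x))(1-F^\circ(x'))$, so $F^\circ$ is subadditive.

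Put $x:=G^{-1}(u)$, $x':=G^{-1}(su)$ and $r:=F(x)/F(x')=\psi(su)/\psi(u)$. Subadditivity gives $r\le\lceil x/x'\rceil\le2x/x'$ and $G(x)\ge xF(x)/2$. As $G(x')\le x'F(x')$, we obtain
\[
\frac1s=\frac{G(x)}{G(x')}\ge\frac{rx}{2x'}\ge\frac{r^2}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
By Proposition \ref{prop:comp}, $w(\sigma)/\sigma$ is nondecreasing, so $\scr$ exists.

(i) If $w>0$ for some $\sigma$, then $\ell_i=P(k_i)\ge k_i\P(\Phi=0)$. By \eqref{atom} and the integrability of $\ln k_i$, we get $\av{\ln(1/\lambda)}<\infty$. Conversely, \eqref{static}, Jensen's inequality and \eqref{kbounds} give
\[
\sigma\E[\Delta]-w\le\av{\frac1\beta\,\E\Big[\ln\frac{\Phi\vee k}{k}\Big]}\le\av{\frac1\beta\ln\frac{1+\ell}{\ell}}=\av{\frac1\beta\ln\frac1\lambda}.
\]
If the right side is finite, then $w>0$ for large $\sigma$.

(ii) As $\Theta<\infty$ and $\psi(0)=\infty$, we have $T>0$ on $(0,\infty)$. For $\sigma\le1$, Lemma \ref{lem:ode}(c) gives $1=P'\psi(G(d))\le P'\psi(A(P))$ on $(\pmin,1)$. Therefore
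\[
0\le1-\pmin\le\int_0^{P(1)}\psi(A(x))\,dx .
\]
The right side tends to zero with $\sigma$, by Lemmas \ref{lem:ode}(c) and \ref{lem:psi}(a). By \eqref{atom}, $w=0$ for small $\sigma$.

(iii) Suppose first that $\pmin>0$ for some $\sigma$. Then $w=0$ by \eqref{atom}, and \eqref{energy} holds by Lemma \ref{lem:ode}(b). It gives $G(d)\le bA(P)$ with $b=1/(\sigma\pmin)$. Thus $P'\psi(bA(P))\le1$ on $(\pmin,\infty)$. Integrating over $(\pmin,\pmin+1)$ and using Lemma \ref{lem:psi}(a), we get $\Theta<\infty$. This proves the first assertion.

It remains to show that $w=\pmin=0$ also implies $\Theta<\infty$ when $M$ is regular. Since $T(x)$ is comparable to $M(x/(1+x))$, condition \eqref{reg} holds for $T$ with another constant. So $A(sx)\le Cs^{1+\varepsilon}A(x)$ for $s,x\in(0,1]$. For $0<s\le y\le1$, convexity gives $P(s)\le(s/y)P(y)$, and $P(y)\le1$. Hence $A(P(s))\le C(s/y)^{1+\varepsilon}A(P(y))$. Integrating by parts in \eqref{energy}, we find
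\[
\sigma G(d(y))=\frac{A(P(y))}{y}+\int_0^y\frac{A(P(s))}{s^2}\,ds\le\Big(1+\frac C\varepsilon\Big)\frac{A(P(y))}{y}.
\]
That is, $A(P(y))\ge by\,G(d(y))$ for some $b\in(0,1]$. For small $y>0$ we have $0<d(y)<K$, and Lemma \ref{lem:psi}(b) yields
\[
P'(y)\,\psi\big(A(P(y))\big)\le\frac{2}{\sqrt{by}}\,P'(y)\,\psi\big(G(d(y))\big)=\frac2{\sqrt{by}} .
\]
The right side is integrable near zero, so $\Theta<\infty$ by Lemma \ref{lem:psi}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Near zero, $M(x)\asymp x$ and $\psi(u)\asymp u^{-1/2}$. So $M$ is regular and $\Theta=\infty$. By Theorem \ref{thm:crit}, $w>0$ and $\pmin=0$ for all $\sigma$. Lemma \ref{lem:ode} gives
\[
d(y)=\frac w\sigma+\frac1\sigma\int_0^y\frac{T(P(s))}{s}\,ds,\qquad P(s)=\int_0^sF(d(v))\,dv .
\]
Define the positive linear operator $(\mathcal Vg)(y):=\int_0^ys^{-1}\int_0^sg(v)\,dv\,ds$. Then $\mathcal V^n1=y^n/(n!)^2$, so $\sum_{n\ge0}N^n\mathcal V^n1=I_0(2\sqrt{Ny})$ for $N>0$. Here $I_0$ is the modified Bessel function, and $\ln I_0(x)\sim x$ as $x\to\infty$. Fix $\eta\in(0,1)$ and put $N_\pm:=(1\pm\eta)^2\theta m/\sigma$.

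\medskip
\noindent\textit{Step 1: the upper bound.}
By convexity, $F(d(1-\eta))=P'(1-\eta)\le P(1)/\eta$, which tends to zero with $\sigma$. So $d$ and $P$ tend to zero uniformly on $[0,1-\eta]$. For small $\sigma$, we thus have $d\ge w/\sigma+N_-\mathcal Vd$ on this interval. Iteration gives
\[
K\ge d(1-\eta)\ge\frac w\sigma\,I_0\Big(2\sqrt{(1-\eta)N_-}\Big).
\]

\noindent\textit{Step 2: the lower bound.}
Choose $x_0>0$, independent of $\sigma$, such that $F(x_0)<\eta/(1+\eta)$ and
\[
F(x)\le(1+\eta)\theta x\ \text{ on }[0,x_0],\qquad T(x)\le(1+\eta)mx\ \text{ on }[0,2F(x_0)].
\]
By Markov's inequality, $F(d(1+\eta))=\P(\Phi\le1+\eta)\ge\eta/(1+\eta)$, so $d(1+\eta)>x_0$. For small $\sigma$, Step 1 gives $d(0)<x_0$. Hence $d(y_1)=x_0$ for some $y_1<1+\eta$. On $[0,y_1]$ we have $P\le2F(x_0)$, and therefore $d\le w/\sigma+N_+\mathcal Vd$. After $n$ iterations, the remainder is at most $x_0(2N_+)^n/(n!)^2$, which tends to zero. Thus
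\[
x_0\le\frac w\sigma\,I_0\Big(2\sqrt{(1+\eta)N_+}\Big).
\]
We take logarithms in both bounds, multiply by $\sqrt\sigma$, and let $\sigma\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\end{document}
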